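# One Random Number per Commitment: A Short Proof That a Winner Can Be Picked

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the two winner-picking theorems of Awerbuch, Azar, Fiat, and Leighton. A user must run $d$-step jobs on $n\ge 2$ workstations whose availability is fixed by an oblivious adversary. The user is told that some workstation will be available for at least $D$ steps. One irrevocable assignment then completes a job with probability at least $1-3d\log n/D$. If $D\ge\alpha d\log n$ for a large enough constant $\alpha$, then $\lceil\log n\rceil$ jobs can be completed in sequence with probability at least $1-1/n$, using at most $\epsilon\log n$ restarts, where $\epsilon=\Theta(1/\log\alpha)$.

Both statements follow from one estimate on the lengths of intervals. The user gives the workstations exponential weights, and commits to whichever one pushes the *total* weight past a uniformly random threshold. For repeated commitments, he uses one independent threshold for each doubling of the total.

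## 1 Introduction

In this paper, we return to the problem of committing to one of many options when their past performance says nothing about their future. Awerbuch, Azar, Fiat, and Leighton [AAFL96] showed that a randomized decision-maker can almost always choose well, provided that the best option delivers a logarithmic factor more than he needs. We prove their guarantees with a different selection rule, which needs much less analysis.

### 1.1 Scheduling Background Jobs

We use the model of [AAFL96]. There are $n\ge2$ workstations $\mathcal W_1,\dots,\mathcal W_n$, and in each step each of them is either available or unavailable. The adversary who chooses this pattern is *oblivious*: it knows the algorithm but not its random choices. We therefore treat the pattern as fixed.

At the end of each step, a user named Bob sees which workstations were available. He may then assign a job to one of the $n$ workstations. The job is completed once that workstation has been available for $d\ge1$ further steps. Bob runs one job at a time. If he kills a job in order to restart it, its progress is lost.

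The only promise is that some workstation will be available for at least $D$ steps. We write $\log$ for $\log_2$.

### 1.2 The Two Guarantees

First suppose that Bob knows $n$ and $D$, has one job, and may assign it only once. We show in Theorem 2.2 that he can complete it with probability at least $1-3d\log n/D$. This gives Theorem 2.3 of [AAFL96], whose bound is $1-O(d\log n/D+1/n)$. It also gives the explicit bound stated in their Remark 2.4, without its $2/n$ term.

Next suppose that Bob knows $n$ and $d$, and has $\lceil\log n\rceil$ jobs that must run in sequence. Let $\alpha\ge96$ and $\epsilon=4/\log(\alpha/6)$. We show in Theorem 3.2 that if $D\ge\alpha d\log n$, then with probability at least $1-1/n$ he completes every job with at most $\epsilon\log n$ restarts. This gives Theorem 3.6 of [AAFL96], including the dependence $\epsilon=\Theta(1/\log\alpha)$.

### 1.3 Previous Work

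The closest work is [AAFL96] itself. There, Bob flips a coin for each available workstation at each step, with a bias that is exponential in its past availability. A single commitment is analyzed through a two-case injection between sample points. Repeated commitments take five more lemmas, because different coins may come up early, late, or out of order, and the successes of neighboring attempts are dependent.

We take the exponential weights and the geometrically spaced scales from that paper. Its analysis also uses the accumulated bias of the coins as a clock. Our change is to draw the time of commitment directly on such a clock. A failure probability then becomes a length, so no injection is needed. Attempts occur in order by construction, and the event that guarantees the success of an attempt depends on its own random number alone.

Qiao and Valiant [QV23] give another algorithm for the special case called online pen testing, in which the workstations are available one after another, each for a single block of steps. Given the optimum, they obtain an $\Omega(1/\log n)$ fraction of it in expectation. They put a uniform threshold on the *individual* availabilities, and use a separate sampling scheme to choose among the options that pass it.

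Qiao and Valiant also describe the rule of [AAFL96] in terms of independent exponential thresholds, which brings it close to the perturbed leader of Kalai and Vempala [KV05]. For algorithms of that kind, high-probability bounds on switching take further work. Altschuler and Talwar [AT18] obtain them using fresh randomness in epochs of random length, together with a martingale argument. Our epochs are determined by the input alone, so a union bound suffices.

The remaining ingredients are also familiar. Bounding the total weight below by the largest weight is the argument of Littlestone and Warmuth [LW94]. Selecting an option by a uniform point in a region whose size is the total weight underlies the Shrinking Dartboard of Geulen, Vöcking, and Winkler [GVW10]. Acting when an increasing quantity passes a uniform threshold is the usual rounding for ski rental [BN09, Chapter 3]. We are not aware of an earlier proof of either guarantee along the present lines.

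### 1.4 Outline of the Paper

Section 2 proves the length estimate and the guarantee for one commitment. Section 3 treats repeated commitments. Section 4 records the extension to many users. We do not revisit the lower bounds or the other applications in [AAFL96].

## 2 Picking a Winner with One Random Number

We start with the bookkeeping used by both algorithms. Fix $\lambda>1$ and give every workstation weight $1$. At the end of each step, Bob goes through the workstations that were available in that step, in order of index, and multiplies the weight of each by $\lambda$. We call one such multiplication a *raise*. A raise that takes the total weight from $a$ to $b$ *covers* the interval $(a,b]$.

The total starts at $n$ and eventually exceeds $\lambda^D$. Hence each point of $(n,\lambda^D]$ is covered by exactly one raise. The raises do not depend on Bob's random choices.

For a single job, Bob sets $\lambda=(2n)^{1/D}$ and uses the following rule.

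> Draw $U$ uniformly from $(n,2n]$. When a raise covers $U$, assign the job to the workstation that was raised.

To analyze the rule, consider any $\lambda>1$ and any window $(A,2A]\subseteq(n,\lambda^D]$. Call a point $u$ of the window *good* if the workstation whose raise covers $u$ gets at least $d$ further raises, counting up to and including the raise that covers $2A$. Otherwise call $u$ *bad*.

**Lemma 2.1** *A uniformly random point of the window $(A,2A]$ is bad with probability at most $2d\ln\lambda$.*

**Proof:** Stop the process at the raise that covers $2A$, and cut that raise short so that the weights $w_1,\dots,w_n$ sum to exactly $2A$. Every bad point is then covered by one of the last $d$ raises of some $\mathcal W_i$. (If $\mathcal W_i$ has fewer than $d$ raises, take all of them.) These raises multiplied the weight of $\mathcal W_i$ by at most $\lambda^d$, so they cover a total length of at most

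$$w_i-\lambda^{-d}w_i\;\le\;w_i\,d\ln\lambda .$$

Summing over $i$, the bad points occupy length at most $2A\,d\ln\lambda$ in a window of length $A$. □

**Theorem 2.2** *If some workstation is available for at least $D$ steps, then Bob's single assignment completes a $d$-step job with probability at least*

$$1-\frac{2d\ln(2n)}{D}\;\ge\;1-\frac{3d\log n}{D}.$$

**Proof:** Each further raise of the chosen workstation marks a further step in which it is available. So the job is completed whenever $U$ is good. Apply Lemma 2.1 with $A=n$ and $\ln\lambda=\ln(2n)/D$. The displayed inequality holds because $2\ln(2n)\le4\ln n\le3\log n$ for $n\ge2$. □

**Remark 2.3** Doubling is only a convenience. For any $K>1$, the same proof with the window $(n,Kn]$ and $\lambda=(Kn)^{1/D}$ bounds the failure probability by $\frac{K}{K-1}\cdot\frac{d\ln(Kn)}{D}$. With $K=\log n$, this is $(1+o(1))\,d\ln n/D$ as $n\to\infty$.

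## 3 Picking a Winner at Every Doubling

We now give Bob $\ell=\lceil\log n\rceil$ jobs of $d$ steps each, to be run in sequence. Fix $0<\epsilon\le1$, $c\ge1$, and $\alpha\ge6\cdot2^{(c+3)/\epsilon}$. Bob sets

$$r=\lfloor\epsilon\log n\rfloor,\qquad m=\ell+r,\qquad\lambda=2^{4/(\alpha d)},$$

and applies the preceding rule once in each of $m$ consecutive windows.

> For $h=1,\dots,m$, draw $U_h$ uniformly and independently from $(2^{h-1}n,\,2^hn]$. When a raise covers $U_h$, kill the running job, if there is one, and assign the first unfinished job to the workstation that was raised.

If one raise covers several thresholds, Bob handles them in increasing order. He stops when no jobs remain.

Assume that $D\ge\alpha d\log n$. Since $m\le3\log n$, we have $2^mn\le n^4\le\lambda^D$. Thus every threshold is covered, and Lemma 2.1 applies to every window. We call $U_h$ good or bad with respect to its own window.

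**Lemma 3.1** *A job assigned at a good threshold is completed before Bob acts on another threshold.*

**Proof:** If $U_h$ is good, the job has received its $d$ steps by the end of the step whose raises cover $2^hn$. All later thresholds exceed $2^hn$, so Bob acts on none of them until the work of that step is done. □

**Theorem 3.2** *Let $0<\epsilon\le1$, $c\ge1$, and $\alpha\ge6\cdot2^{(c+3)/\epsilon}$. If some workstation is available for at least $\alpha d\log n$ steps, then with probability at least $1-n^{-c}$, Bob completes all $\lceil\log n\rceil$ jobs in sequence with at most $\epsilon\log n$ restarts.*

**Proof:** Suppose that at most $r$ of the $\ell+r$ thresholds are bad. By Lemma 3.1, all $\ell$ jobs are then completed and at most $r$ assignments are killed.

Whether $U_h$ is bad depends only on $U_h$, so these events are independent. By Lemma 2.1, each has probability at most

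$$2d\ln\lambda=\frac{8\ln2}{\alpha}\le\frac6\alpha\le2^{-(c+3)/\epsilon}.$$

There are at most $2^m\le n^3$ sets of $r+1$ thresholds, and $r+1>\epsilon\log n$. Hence the probability that more than $r$ thresholds are bad is at most

$$n^3\left(2^{-(c+3)/\epsilon}\right)^{\epsilon\log n}=n^{-c}.\qquad\Box$$

Taking $c=1$ gives the second guarantee of Section 1.2.

## 4 An Extension to Many Users

The statement about $k$ workstations in [AAFL96] follows by the reduction in their Section 4.2, which we include for completeness. Suppose that $s$ users with distinct priorities each have $\ell$ jobs of $d$ steps. Each user independently runs the algorithm of Section 3 with $c=2$. A user regards a workstation as unavailable while it holds a job of higher priority, and ignores jobs of lower priority. Apart from the constants $\alpha$ and $\epsilon$, the users need to know only $n$ and $d$.

**Corollary 4.1** *If $k\ge1$ workstations are each available for at least $D^*=\alpha d\log n+smd/k$ steps, then all $s\ell$ jobs are completed with probability at least $1-s/n^2$.*

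**Proof:** Fix a user and condition on the thresholds of the users above him. This fixes the pattern that he sees. Each of those users makes at most $m$ assignments, and each assignment consumes at most $d$ available steps. So one of the $k$ workstations loses at most $smd/k$ steps, and is available to him for at least $\alpha d\log n$ steps. Apply Theorem 3.2 and take a union bound over the users. □

With $s=k$, we have $D^*\le(\alpha+3)d\log n$. For fixed $\alpha$, at least $k\log n$ jobs of length $\Omega(D^*/\log n)$ are therefore completed with probability at least $1-1/n$.

With $s=k\lceil\alpha/\epsilon\rceil$, we have $kD^*\le(1+2\epsilon)s\ell d$, since $m\le(1+\epsilon)\ell$. The completed work is then at least $kD^*/(1+2\epsilon)$ with probability at least $1-\lceil\alpha/\epsilon\rceil/n$.
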